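\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb E}

\title{The Ashkin-Teller neural network with half a pattern as cue}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Ashkin-Teller neural network stores $p$ linked pairs of random patterns on $N$ sites carrying two types of neurons. We ask whether it recalls one member of a pair when the neurons of the other type are clamped to its partner. For equal two-neuron and four-neuron coupling strengths $J$ the equilibrium problem is solved rigorously, at every temperature $T\ge0$ and every extensive loading. The overlap with the missing pattern is macroscopic if and only if $T<2J$ and $\lim p/N<1/2$, and a wrong partner is never recalled. At $T=0$ replica-symmetric theory gives $0.40$ instead of $1/2$. The proof starts from the recent Parisi formula for the Hopfield model. More generally, it gives the exact retrieval region of a single pattern stored with at least twice the weight of all the others.
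\end{abstract}

\section{Introduction}

In the Ashkin-Teller neural network (ATNN) of Boll\'e and Koz{\l}owski \cite{low,sat} two Hopfield networks are tied together by a four-neuron coupling, which records that a pattern $\xi^\mu$ of the first belongs with a pattern $\eta^\mu$ of the second. The replica-symmetric analysis of \cite{sat} finds that linked pairs are stable up to a capacity $\alpha=2p/3N\approx0.18$. It closes with the suggestion that two linked stimuli, say a shape and a colour, will be recalled together.

The stability of a complete pair does not tell us whether one half evokes the other. If the shape is shown, does the network find the colour? This is not obvious. The Hamiltonian is even in each type of neuron separately, so the cue exerts no field on the missing half. It only changes the couplings, and in doing so it doubles the number of interfering patterns. Here we answer the question in equilibrium for equal coupling strengths, taken as the unit of temperature. The recall region is exactly the rectangle $T<2$, $\alpha<1/3$.

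The problem turns out to be that of a Hopfield model with one marked pattern of weight $\tau=2$. Marked patterns have been studied in the replica-symmetric approximation \cite{FK,KKL}. At $T=0$ it predicts that retrieval disappears discontinuously at about $0.81$ patterns per neuron for $\tau=2$, and continuously at $2(\tau-1)^2/\pi$ for $\tau\ge3$ \cite{KKL}. We show that the true equilibrium threshold is $(\tau-1)^2$ for all $\tau\ge2$ and all $T<\tau$.

We rely on two recent results. Ali, Boursier, Chen, Ho, Issa and Mourrat \cite{ABC} have proved a variational formula for the free energy of the Hopfield model (see also \cite{CCM}), without locating a retrieval boundary. Lopatto \cite{L} has proved full replica-symmetry breaking for the Sherrington-Kirkpatrick (SK) model by means of a differential inequality, which we use as well.

The closest earlier result is the vertical boundary between the ferromagnet and the spin glass in the SK model, predicted by Toulouse \cite{T} and proved by Pei \cite{P} with the help of \cite{L}. Our proof that recall occurs follows the same route, through the zero-field susceptibility. The converse is a different matter for Hebbian couplings, since a pattern can be retrieved while the spin glass is still locally stable, as happens in the ordinary Hopfield model. We exclude this for $\tau\ge2$ by an inequality for odd increasing functions of a Gaussian variable, which holds whatever the form of the replica-symmetry breaking.

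Section~2 defines the cues and reduces the problem to a marked pattern. Section~3 gives the free energy and exact fixed-point equations. The theorems are stated in Section~4. Absence of recall is proved in Section~4.1, and recall in Sections~4.2 ($T>0$) and~4.3 ($T=0$). Section~5 discusses extensions and limitations.

\section{The model}

Each site $i=1,\dots,N$ carries two neurons $s_i,\sigma_i=\pm1$. The patterns $\xi^\mu,\eta^\mu$, $\mu=1,\dots,p$, are independent and uniform in $\{\pm1\}^N$. Writing products of vectors componentwise, the Hamiltonian of \cite{sat} is, up to a constant,
\begin{equation}
H=-\frac1{2N}\sum_{\mu=1}^p\Big[J_1(\xi^\mu\cdot s)^2+J_2(\eta^\mu\cdot\sigma)^2+J_3(\xi^\mu\eta^\mu\cdot s\sigma)^2\Big].
\end{equation}
We let $N\to\infty$ with $2p/3N\to\alpha\in(0,\infty)$ and condition the Gibbs measure at temperature $T=1/\beta$ on a cue. We consider two kinds of cue.
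\begin{itemize}
\item \emph{Half cue.} We clamp $s=\xi^1$ and the target is $\eta^1$. Here $J_2=J_3=1$ and $J_1$ is arbitrary.
\item \emph{Product cue.} We clamp $s\sigma=\xi^1\eta^\lambda$ for a given $\lambda$ and the target is $\eta^\lambda$. Here $J_1=J_2=1$ and $J_3$ is arbitrary.
\end{itemize}
In the second case the network has to split a product into its factors, and for $\lambda\ne1$ this product has never been stored. The same task is posed for resonator networks \cite{res}.

With the half cue, $\sigma$ feels the patterns $\eta^\mu$ and $\xi^1\xi^\mu\eta^\mu$. With the product cue it feels $\eta^\mu$ and $\xi^\mu\xi^1\eta^\lambda$. In both lists the target occurs twice, and the target and the other $2p-2$ vectors are independent and uniform. Both problems are therefore the case
\begin{equation}\label{dict}
\tau=2,\qquad b=3\alpha
\end{equation}
of the \emph{marked model}
\begin{equation}\label{marked}
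Z(\tau)=2^{-N}\sum_\sigma\exp\Big[\frac{\beta N}2\Big(\tau m_0^2+\sum_{\mu=1}^Mm_\mu^2\Big)\Big],\qquad m_\mu=\frac{\psi^\mu\cdot\sigma}N,
\end{equation}
where $\psi^0,\dots,\psi^M$ are independent and uniform in $\{\pm1\}^N$ and $M/N\to b>0$. We write $m=m_0$. Its sign is not determined, by symmetry.

A property of $\sigma$ \emph{holds in equilibrium} if, with probability tending to one over the patterns, it fails with Gibbs probability at most $e^{-cN}$ for some fixed $c>0$ (when $T>0$), or it holds for every ground state (when $T=0$). The target is \emph{recalled} if $|m|\ge m_*$ holds in equilibrium for some $m_*>0$. It is \emph{lost} if $|m|\le\varepsilon$ holds in equilibrium for every $\varepsilon>0$.

\section{Mean-field theory without replica symmetry}

\subsection{The free energy}

Let $v>0$ and $A=b\beta v$. Let $\zeta$ be a probability measure with compact support in $[0,1)$, and put $\zeta(t)=\zeta([0,t])$ and $D(t)=\int_t^1\zeta(r)\,dr$. Let $\phi$ solve the Parisi equation
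\begin{equation}\label{pde}
-\phi_t=\frac A2\big(\phi_{xx}+\zeta(t)\phi_x^2\big),\qquad\phi(1,x)=\ln\cosh x,
\end{equation}
and define
\begin{align}
\mathcal F(v,\zeta,h)&=\frac b2(1-v+\ln v)+\phi(0,h)+\frac b2\int_0^1\Big(\frac1{D(t)}-\frac1{1-t}\Big)dt,\label{F}\\
G(h)&=\max_{v>0}\min_\zeta\mathcal F(v,\zeta,h).\label{G}
\end{align}
We use the following from \cite[Proposition 1.2, Theorems 1.3 and 1.4]{ABC}.
\begin{itemize}
\item[(A)] The extrema in (\ref{G}) are attained. For each $v$ and $h$ the minimiser is unique and is supported in $[0,\beta v/(1+\beta v)]$.
\item[(B)] Take a Hopfield model with $bN+o(N)$ standard Gaussian patterns, and add $\sqrt\beta\sum_{j=0}^ky_j\,\psi^j\cdot\sigma$ to the exponent, with $k$ and $y$ fixed. With the normalisation of (\ref{marked}), $N^{-1}\E\ln Z$ converges to a limit $F_k(y)\le G(\sqrt\beta|y|)$. Equality holds when $y_1=\dots=y_k=0$.
\end{itemize}
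In particular $G$ is even, convex and $1$-Lipschitz. For $\tau\ge1$ we set
\begin{equation}\label{P}
P(\tau)=\max_{h\ge0}\Big\{G(h)-\frac{h^2}{2\tau\beta}\Big\}.
\end{equation}
The next lemma adapts the reduction to Gaussian patterns in \cite{ABC} to a marked pattern. Random $o(N)$ terms are understood in probability.

\begin{lemma}\label{free}
For $\tau\ge1$ we have $\ln Z(\tau)=NP(\tau)+o(N)$. The Gibbs probability that $\max_{\mu\ge1}|m_\mu|\ge\varepsilon$ is at most $\exp[-\frac12(1-1/\tau)\beta\varepsilon^2N+o(N)]$.
\end{lemma}

\begin{proof}
Let $\gamma$ be the law of independent centred Gaussians $y_0,\dots,y_M$ with variances $\tau/N,1/N,\dots,1/N$. For $B\subset\mathbb R^{M+1}$ put
\[
Z[B]=2^{-N}\sum_\sigma\int_B\exp\Big(\sqrt\beta\sum_{i,\mu}\psi_i^\mu\sigma_iy_\mu\Big)\gamma(dy),
\]
so that $Z(\tau)=Z[\mathbb R^{M+1}]$. For $S\subset\{1,\dots,M\}$ define $Z^S[B]$ by replacing the patterns outside $S\cup\{0\}$ by Gaussian ones.

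First fix $|S|=k$. In $Z^S[\mathbb R^{M+1}]$ integrate out the $y_\mu$ with $\mu\notin S\cup\{0\}$. What remains is the partition function of (B), integrated over $y\in\mathbb R^{k+1}$. At fixed $y$ its logarithm divided by $N$ has variance $O(1/N)$, by the Poincar\'e and Efron-Stein inequalities, and it is Lipschitz in $y$ uniformly in $N$. By Laplace's method $N^{-1}\ln Z^S[\mathbb R^{M+1}]$ tends to the supremum of the left side of
\begin{equation}\label{lap}
F_k(y)-\frac{y_0^2}{2\tau}-\frac12\sum_{j=1}^ky_j^2\ \le\ P(\tau)-\frac12\Big(1-\frac1\tau\Big)\sum_{j=1}^ky_j^2 .
\end{equation}
This inequality follows from (B), which also shows that the supremum equals $P(\tau)$.

Next, with probability tending to one the pattern matrix, binary or mixed, has norm $O(\sqrt N)$. Given $\sigma$, the vector $y$ is then Gaussian with bounded mean and bounded total variance. So there is a constant $L$ such that $|y|\le L$ has conditional probability at least $3/4$ for every $\sigma$. For $0<\delta\le1$ let
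\[
B_S=\{|y|\le L,\ |y_\mu|\le\delta\text{ for }\mu\notin S\cup\{0\}\}.
\]
For any deterministic $B\subset B_S$ of positive measure we claim that
\begin{equation}\label{lind}
|\E\ln Z[B]-\E\ln Z^S[B]|\le C_\beta\,\delta L^2N .
\end{equation}
Interpolate between the binary and Gaussian entries by $\sqrt r\,\psi_i^\mu+\sqrt{1-r}\,g_i^\mu$, differentiate in $r$ and integrate by parts. The second derivatives cancel. The remainder for the entry $(i,\mu)$ is bounded by the supremum of the third derivative of $\ln Z[B]$ over an interval of length two. This derivative is a third cumulant of $\sqrt\beta\sigma_iy_\mu$, of modulus at most $2\beta^{3/2}\delta\langle y_\mu^2\rangle$. Across the interval the Gibbs average $\langle y_\mu^2\rangle$ changes by a factor at most $e^{4\sqrt\beta}$. Summing over $i$ and $\mu$ gives (\ref{lind}).

Both logarithms in (\ref{lind}) are convex and $L\sqrt{\beta N}$-Lipschitz in the entries. By Gaussian concentration and Talagrand's inequality \cite{Tal} they lie within $N^{2/3}$ of their means, except with probability $O(e^{-cN^{1/3}})$.

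The ball $|y|\le L$ is covered by the polynomially many sets $B_S$ with $|S|=\lceil L^2/\delta^2\rceil$. Hence $\ln Z(\tau)\le NP(\tau)+C_\beta\delta L^2N+o(N)$. For the lower bound take $S=\emptyset$. In the Gaussian model restricted to the ball, the disorder-averaged law of $(y_1,\dots,y_M)$ is rotation invariant. So $B_\emptyset$ carries a fraction $1-o(1)$ of the weight of the ball, and $\ln Z(\tau)\ge NP(\tau)-C_\beta\delta L^2N-o(N)$. Letting $\delta\to0$ proves the first assertion.

Finally, if $|m_\mu|\ge\varepsilon$ then, given $\sigma$, the event $|y|\le L$, $|y_\mu|\ge\sqrt\beta\varepsilon$ has probability at least $1/4$. Repeat the upper bound with $\delta<\sqrt\beta\varepsilon$ and the sets $B_S\cap\{\max_{\mu\in S}|y_\mu|\ge\sqrt\beta\varepsilon\}$. The second assertion then follows from (\ref{lap}).
\end{proof}

The overlap is found by varying the weight. Let $h_1$ be a maximiser of (\ref{P}) for another weight $\tau_1\ge1$, and put
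\begin{equation}\label{theta}
\theta=h_1^2/(\beta^2\tau\tau_1).
\end{equation}
Using $h_1$ as a trial value for $\tau$ gives $P(\tau_1)-P(\tau)\le\frac12\beta(\tau_1-\tau)\theta$. Since $Z(\tau_1)/Z(\tau)=\langle e^{\beta N(\tau_1-\tau)m^2/2}\rangle$, Markov's inequality yields
\begin{equation}\label{chern}
\big\langle\mathbf 1\{\pm(m^2-\theta)\ge\varepsilon\}\big\rangle\le\exp\big[-\tfrac12\beta|\tau_1-\tau|\varepsilon N+o(N)\big],
\end{equation}
where $\pm$ is the sign of $\tau_1-\tau$. A ground state has Gibbs probability at least $2^{-N}$ at every temperature, so we can pass to $T=0$ as follows.
\begin{itemize}
\item[(Z)] Suppose a set of states has Gibbs probability at most $e^{-c\beta N+o(N)}$ for all large $\beta$, with $c>0$ independent of $\beta$. Then with probability tending to one it contains no ground state.
\end{itemize}

\subsection{Fixed-point equations}

We recall some standard properties of (\ref{pde}); see \cite{AC1,AC2,JT} and \cite[Sections 2 and 3]{L}. The function $\phi$ is even in $x$ and convex in $\zeta$. It satisfies $|\phi_x|\le1$, $0<\phi_{xx}\le1$, and $\phi_{xxx}\le0$ for $x\ge0$. Its $x$-derivatives are bounded, and they and $\phi$ depend continuously on $(A,\zeta)$, uniformly in $(t,x)$. Let
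\[
dX_t=A\zeta(t)\phi_x(t,X_t)\,dt+\sqrt A\,dW_t,\qquad X_0=h,
\]
and define the order parameters
\[
q(t)=\E\,\phi_x(t,X_t)^2,\qquad\chi(t)=\E\,\phi_{xx}(t,X_t),\qquad\chi=\chi(0)=\phi_{xx}(0,h).
\]
Then $q$ is $C^1$, with $q'=A\,\E\phi_{xx}^2$ and $\chi'=-\zeta q'$. The first variation in $(A,\zeta)$ is
\begin{equation}\label{var}
\delta\phi(0,h)=\frac12\int_0^1\big[\chi(t)\,\delta A+q(t)\,\delta(A\zeta(t))\big]dt .
\end{equation}
Because $\chi(1)+q(1)=1$, we also have
\begin{equation}\label{chi}
\chi(t)+\zeta(t)q(t)=1-\int_{(t,1]}q\,d\zeta,\qquad\chi=1-\int q\,d\zeta .
\end{equation}
We call $(v,\zeta)$ \emph{optimal at $h$} if it realises (\ref{G}), and we put
\[
\Delta(t)=q(t)-\frac1{\beta v}\int_0^t\frac{dr}{D(r)^2}.
\]

\begin{lemma}\label{fix}
Let $(v,\zeta)$ be optimal at $h$. Then $\Delta=0$ and $\Delta'\le0$ on the support of $\zeta$, and
\begin{equation}\label{rad}
vD(0)(1-\beta\chi)=1 .
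\end{equation}
If $G$ is differentiable at $h$, then $G'(h)=\phi_x(0,h)$. If $h$ is a maximiser of (\ref{P}), then $h=\tau\beta\,\phi_x(0,h)$.
\end{lemma}

\begin{proof}
We argue as for the SK model \cite{JT}. Let $I(t)=\int_0^t\Delta$. By (\ref{var}) the derivative of $\mathcal F$ in the direction $\delta_t-\zeta$ is $\frac A2[\int I\,d\zeta-I(t)]$. It is non-negative for all $t<1$, so $I$ is maximal on the support of $\zeta$. This gives the first claim at positive support points. If $0$ is in the support, then $\Delta(0)\le0$, while $\Delta(0)=q(0)\ge0$. So $\Delta(0)=0$ and $\Delta'(0)\le0$.

By (A) and Danskin's theorem, $\min_\zeta\mathcal F$ is $C^1$ in $(v,h)$ and may be differentiated at fixed $\zeta$. At fixed $v$ it lies below $G$ and touches it at $h$, which gives the last two claims. By (\ref{var}) and (\ref{chi}), stationarity in $v$ reads
\[
\frac1v=1-\beta\Big(1-\int tq\,d\zeta\Big)=1-\beta\chi-\beta\int(1-t)q\,d\zeta .
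\]
Since $\Delta=0$ on the support, Fubini's theorem gives
\[
\beta v\int(1-t)q\,d\zeta=\int_0^1\frac{D(r)-(1-r)\zeta(r)}{D(r)^2}\,dr=-\Big[\frac{1-r}{D(r)}\Big]_0^1=\frac1{D(0)}-1 .
\]
These two equations imply (\ref{rad}).
\end{proof}

Now let $h>0$ be a maximiser of (\ref{P}) and let $(v,\zeta)$ be optimal at $h$. As $\Delta(0)=\phi_x(0,h)^2>0$, the least point $t_0$ of the support is positive. Put
\[
\kappa=\sqrt{At_0},\qquad a=h/\kappa,\qquad u(y)=\phi_x(t_0,\kappa y).
\]
The function $u$ is odd and increasing, and $|u|\le1$. We evaluate it at $Y=a+z$, with $z$ standard Gaussian, and write $\|u\|^2=\E u^2$. On $[0,t_0)$ equation (\ref{pde}) is the heat equation and $D$ is constant. Hence $\phi_x(0,h)=\E u$, $\kappa\chi=\E u'$ and $q(t_0)=\|u\|^2$. By (\ref{rad}) the equation $\Delta(t_0)=0$ becomes $\kappa(1-\beta\chi)=\beta\sqrt b\,\|u\|$. We arrive at
\begin{equation}\label{root}
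\frac h{\tau\beta}=\E u,\qquad\tau\,\E u=a\big(\sqrt b\,\|u\|+\E u'\big).
\end{equation}
For $u(y)=\tanh\kappa y$ these are the familiar replica-symmetric equations \cite{AGS,FK}. Replica-symmetry breaking only changes the function $u$.

\section{Results}

\begin{theorem}\label{main}
Consider the ATNN with a half cue and $J_2=J_3=1$, or with a product cue and $J_1=J_2=1$. Let $T\ge0$ and $\alpha>0$. The target is recalled if
\[
T<2\qquad\text{and}\qquad\alpha<\tfrac13,
\]
and it is lost otherwise. In both cases, for every $\varepsilon>0$, it holds in equilibrium that the overlaps of $\sigma$ with all the other patterns $\eta^\mu$ have modulus at most $\varepsilon$.
\end{theorem}

By (\ref{dict}) this is a special case of the following.

\begin{theorem}\label{gen}
Consider the marked model with $\tau\ge2$, $T\ge0$ and $b>0$. The marked pattern is recalled if $T<\tau$ and $b<(\tau-1)^2$, and it is lost otherwise. For every $\varepsilon>0$, $\max_{\mu\ge1}|m_\mu|\le\varepsilon$ holds in equilibrium.
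\end{theorem}

The last assertion follows from Lemma~\ref{free} and (Z). Some lower bound on $\tau$ is needed for the first. For small $b$ and low $T$ one has $P(1)>G(0)$ \cite[Proposition 1.6]{ABC}. By (\ref{chern}) every weight $\tau>1$ is then recalled, even if $(\tau-1)^2<b$.

\subsection{Absence of recall}

We show that for $b\ge(\tau-1)^2$ no odd increasing function solves (\ref{root}).

\begin{lemma}\label{gauss}
Let $u\not\equiv0$ be odd, non-decreasing and $C^1$, with $u$ and $u'$ bounded. Let $a>0$ and evaluate $u$ at $Y=a+z$. Then $0<\E u\le a\|u\|$. Moreover, for every $a_0>0$ there is $c\in(0,1]$, independent of $u$, such that
\begin{equation}\label{ineq}
a\big(\|u\|+\E u'\big)\ge(2+c)\,\E u\qquad\text{for all }a\ge a_0 .
\end{equation}
\end{lemma}

The constant $2$ is approached by nearly linear functions as $a\to0$. It is exactly the weight that the cue gives to the target.

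\begin{proof}
Put $\rho=a^2$ and $\Theta=\tanh aY$. The density of $Y$ relative to that of $z$ is $e^{ay-\rho/2}$, so $\E f(Y)=\E[f(Y)\Theta]$ for odd $f$. In particular $\E u>0$ and $\E[Y\Theta]=a$. Since $\cosh x\le e^{x^2/2}$,
\begin{equation}\label{V}
V:=1-\E\Theta^2=e^{-\rho/2}\,\E\,\mathrm{sech}(az)\ge[e^\rho(1+\rho)]^{-1/2}\ge1-\rho .
\end{equation}
The Cauchy-Schwarz inequality now gives $\E u\le a\|u\|$. From here on we normalise $\E u=1$ and put $d=1-a\,\E u'$.

We first bound $d$ using monotonicity. Let $U(x)=\E u(x+z)$. Then $U(0)=0$, and $e^{x^2/2}U'(x)=\E[u'(z)\cosh xz]$ is non-decreasing for $x\ge0$. For $\rho<5$ it follows that
\[
1=U(a)\le U'(a)\,e^{\rho/2}\!\int_0^ae^{-x^2/2}dx=(1-d)\sum_{k\ge0}\frac{\rho^k}{(2k+1)!!}\le(1-d)\Big(1+\frac{\rho/3}{1-\rho/5}\Big).
\]
Therefore
\begin{equation}\label{d}
d\le d_*:=\frac{5\rho}{15+2\rho}.
\end{equation}
For $\rho\ge5$ this holds because $d\le1$.

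Next we bound $\|u\|$ from below. The variable $Y^\perp=\Theta-aY/(1+\rho)$ is orthogonal to $Y$, and
\[
\|Y^\perp\|^2=\frac1{1+\rho}-V>0,\qquad\E[uY]=\frac{1+\rho-d}a,\qquad\E[uY^\perp]=\frac d{1+\rho}.
\]
Bessel's inequality gives
\[
\rho\|u\|^2\ge\frac{(1+\rho-d)^2}{1+\rho}+\frac{\rho d^2}{(1+\rho)[1-(1+\rho)V]}=(1+d)^2+R,
\]
where
\[
R=\rho-4d+Kd^2,\qquad K=\frac\rho{1/V-1-\rho}>0 .
\]

We claim that $R>0$ whenever $d\le d_*$. This is clear if $d\le\rho/4$. Otherwise $\rho/4<d\le d_*<\rho/3$, which forces $\rho<5/2$. By (\ref{V}) and the inequality of arithmetic and geometric means,
\[
\frac1V-1-\rho\le\frac{e^\rho-1-\rho}2\le\frac{\rho^2}{4(1-\rho/3)},
\]
so $\rho K\ge4-4\rho/3$. The function $(4d-\rho)/d^2$ increases for $0<d<\rho/2$, so it is largest at $d_*$. Hence
\[
\frac{\rho R}{d^2}\ge4-\frac{4\rho}3-\frac{(5-2\rho)(15+2\rho)}{25}=\Big(1-\frac{2\rho}5\Big)^2+\frac{4\rho}{15}>0 .
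\]

The left side of (\ref{ineq}) is thus at least $\sqrt{(1+d)^2+R}+1-d>2$. This bound is continuous on the compact set $a_0\le a\le3$, $-2\le d\le d_*$. If $a>3$ or $d<-2$, the left side exceeds $3$. This proves (\ref{ineq}).
\end{proof}

Suppose that $b\ge(\tau-1)^2$, so that $b\ge1$. Fix $a_0>0$, take $c$ from the lemma and put $\tau_1=\tau+c/2$. Let $h_1$ be a maximiser for $\tau_1$, at any $\beta$. If $h_1>0$, equations (\ref{root}) hold with $\tau_1$ in place of $\tau$. If also $a\ge a_0$, the lemma gives
\[
\tau_1=\frac{a(\|u\|+\E u')}{\E u}+(\sqrt b-1)\frac{a\|u\|}{\E u}\ge1+c+\sqrt b\ge\tau+c,
\]
which is false. So either $h_1=0$ or $h_1/(\tau_1\beta)=\E u\le a<a_0$. In both cases $\theta\le2a_0^2$. By (\ref{chern}) and (Z), $m^2\le3a_0^2$ holds in equilibrium at every $T\ge0$. As $a_0$ is arbitrary, the pattern is lost.

Suppose instead that $T\ge\tau$. At a maximiser $h>0$ we would have $\chi<1$, by (\ref{chi}) and $q\ge q(0)>0$. Since $\phi_{xx}\le1$, this gives $\phi_x(0,h)<h$, which contradicts $h=\tau\beta\phi_x(0,h)$. So $0$ is the only maximiser for $\tau$. By compactness the maximisers for $\tau_1$ tend to $0$ as $\tau_1\downarrow\tau$, and (\ref{chern}) shows that the pattern is lost.

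\subsection{Recall at non-zero temperatures}

Recall comes from the response of the unmarked patterns to a small field. In the spin-glass phase this response does not depend on the temperature.

\begin{lemma}\label{sus}
If $(v,\zeta)$ is optimal at $h=0$, then $\beta\chi=\min\{\beta,\,1/(1+\sqrt b)\}$.
\end{lemma}

\begin{proof}
We have $\Delta(0)=q(0)=0$. By (\ref{rad}), $\beta\chi<1$ and
\[
\Delta'(0)=A\chi^2-\frac1{\beta vD(0)^2}=\frac v\beta\big[b(\beta\chi)^2-(1-\beta\chi)^2\big].
\]
If $\zeta=\delta_0$, then $\chi=1$ and $\Delta'(0)\le0$, and the claim follows. Otherwise, since $\chi\le1$, it suffices to show that $\Delta'(0)=0$.

This is immediate from Lemma~\ref{fix} if the support accumulates at $0$. If it does not, let $t_1$ be its least positive point, so that $\zeta(t)$ equals a constant $\omega$ on $[0,t_1)$. We show that $\Delta'\le0$ on $[0,t_1]$. As $\Delta(0)=\Delta(t_1)=0$, this forces $\Delta'(0)=0$.

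On $(0,t_1)$ It\^o's formula gives
\begin{equation}\label{q2}
q''=A^2\,\E[\phi_{xxx}^2-2\omega\phi_{xx}^3].
\end{equation}
If $\omega=0$, then $D$ is constant and $q''\ge0$, so $\Delta'\le\Delta'(t_1)\le0$.

Let $\omega>0$, so that $\Delta'\le0$ at both ends of the interval. Put
\[
\ell=\ln q',\qquad g=-\frac{\phi_{xxx}}{2\phi_{xx}},\qquad[f]=\frac{\E[f\phi_{xx}^2]}{\E[\phi_{xx}^2]},
\]
with the averages taken at $(t,X_t)$. Then (\ref{q2}) reads $\ell'=A[4g^2-2\omega\phi_{xx}]$. We use two results of Lopatto, valid for $X_0=0$ and any $\zeta$ on an interval where $\zeta(t)=\omega>0$. First, $g$ and $g_x$ are bounded and $g\ge\omega\phi_x$ for $x\ge0$ \cite[Proposition 3.1]{L}. Second, $\ell$ is $C^2$ and
\begin{equation}\label{lop}
\ell''\ge A\,[g_x-\omega\phi_{xx}]\,\ell' .
\end{equation}
This is the identity (1.15) of \cite{L}, whose right side is shown to be positive in the proof of Proposition~5.1 there. The quantities $\beta^2$, $m$, $z$ and $f$ of that paper are our $A$, $\omega$, $g$ and $\ell'/2A$.

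The density of $X_t$ is proportional to $\exp(\omega\phi-x^2/2At)$. Integration by parts therefore gives
\[
[g_x]=\Big[g\Big(4g-\omega\phi_x+\frac x{At}\Big)\Big]\ge3[g^2].
\]
Thus $A[g_x-\omega\phi_{xx}]\ge\frac34\ell'$, and (\ref{lop}) yields
\begin{equation}\label{schw}
\ell''\ge\tfrac34(\ell')^2\qquad\text{wherever }\ell'>0 .
\end{equation}
Now $\Delta'$ has the sign of $\Lambda=\ell+2\ln D+\ln(\beta v)$, and $D'=-\omega$. At an interior critical point of $\Lambda$ we have $\ell'=2\omega/D>0$. There (\ref{schw}) gives
\[
\Lambda''=\ell''-2\omega^2/D^2\ge\omega^2/D^2>0 .
\]
So $\Lambda$ has no interior maximum, and $\Lambda\le0$ on $[0,t_1]$.
\end{proof}

Suppose that $0<T<\tau$ and $b<(\tau-1)^2$. Choose $\tau_1$ with $\max\{T,1+\sqrt b\}<\tau_1<\tau$. Let $(v_0,\zeta_0)$ be optimal at $0$, with susceptibility $\chi_0$, and let $\zeta_h$ minimise $\mathcal F(v_0,\cdot,h)$. By (A), $\zeta_h\to\zeta_0$ as $h\to0$. Hence
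\[
G(h)-G(0)\ge\mathcal F(v_0,\zeta_h,h)-\mathcal F(v_0,\zeta_h,0)=\tfrac12\chi_0h^2+o(h^2).
\]
By Lemma~\ref{sus}, $\chi_0>1/(\tau_1\beta)$, so $0$ is not a maximiser for $\tau_1$. Thus $\theta>0$, and by (\ref{chern}) $m^2\ge\theta/2$ holds in equilibrium. The pattern is recalled.

\subsection{Recall at zero temperature}

To reach the ground states we need the last estimate uniformly in $\beta$. We write $G_\beta$ when the temperature varies.

\begin{lemma}\label{unif}
Let $\beta\to\infty$ and $0\le h=o(\beta)$ along a sequence, and let $(v,\zeta)$ be optimal at $h$. Then $\liminf\beta\chi\ge1/(1+\sqrt b)$.
\end{lemma}

\begin{proof}
The index $0$ refers to a pair that is optimal in zero field at the same $\beta$. Comparing the partition function in (B) with its largest term gives $G_\beta(h)=\beta e+O(1+h)$, with a constant $e\ge b/2$. Replacing $(\beta,v)$ by $(\lambda\beta,v/\lambda)$ leaves $A$ unchanged, so
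\[
G_{\lambda\beta}(h)\ge G_\beta(h)+\frac b2\big[v(1-1/\lambda)-\ln\lambda\big].
\]
Divide by $\beta$, pass to the limit, and let $\lambda\to1$ from either side. This shows that $v/\beta\to2e/b$. The same holds for $v_0$, so $v/v_0\to1$.

Next we change $v$ to $v_0$ at fixed $\zeta$. The integral in (\ref{F}) is non-negative, so $0\le\phi(0,0)\le\phi(0,h)=O(\beta)$. By (\ref{var}), $\phi(0,0)$ increases with $A$. For $\lambda\ge1$ the function $\lambda\phi(t,x/\lambda)+\lambda\ln2$ is a supersolution of (\ref{pde}) with $\lambda A$ in place of $A$, because $\phi_{xx}\ge0$. So the change raises $\phi(0,0)$ by at most $o(\beta)$, and
\[
\mathcal F(v_0,\zeta,0)\le G_\beta(h)+o(\beta)=\mathcal F(v_0,\zeta_0,0)+o(\beta).
\]
The value of $\mathcal F(v_0,\cdot,0)$ at $(\zeta+\zeta_0)/2$ is at least its value at $\zeta_0$, and $\phi$ is convex in $\zeta$. It follows that
\begin{equation}\label{breg}
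\int_0^1\Big(\frac1D+\frac1{D_0}-\frac4{D+D_0}\Big)dt=\int_0^1\frac{(D-D_0)^2}{DD_0(D+D_0)}\,dt=o(\beta).
\end{equation}

Suppose that $D(0)\le(1-2\varepsilon)D_0(0)$ along a subsequence. The function $D$ is non-increasing, and $D_0$ is concave with $D_0(1)=0$. Hence $D_0-D\ge\varepsilon D_0(0)$ on $[0,\varepsilon]$, and the integral (\ref{breg}) is at least $\varepsilon^3/(2D_0(0))$. But (\ref{rad}) and Lemma~\ref{sus} give $1/D_0(0)=v_0\sqrt b/(1+\sqrt b)$, which is of order $\beta$. This is a contradiction. So $\liminf vD(0)/(v_0D_0(0))\ge1$, and (\ref{rad}) gives the claim.
\end{proof}

Let $b<(\tau-1)^2$ and choose $1+\sqrt b<\tau_2<\tau_1<\tau$. By Lemma~\ref{unif} there is $\delta>0$ such that $\beta\chi\ge1/\tau_2$ for all optimal pairs with $\beta\ge1/\delta$ and $0\le h\le\delta\beta$. Since $\phi_x(0,\cdot)$ is concave on $[0,\infty)$, for almost every such $h$
\[
G'(h)=\phi_x(0,h)\ge h\chi\ge h/(\tau_2\beta).
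\]
We use $h=\delta\beta$ as a trial value in (\ref{P}). As $G$ is $1$-Lipschitz, every maximiser $h_1$ for $\tau_1$ satisfies
\[
h_1\ge P(\tau_1)-G(0)\ge\frac{\delta^2\beta}2\Big(\frac1{\tau_2}-\frac1{\tau_1}\Big).
\]
So $\theta\ge\theta_0>0$ for all large $\beta$. By (\ref{chern}) and (Z), with probability tending to one every ground state has $m^2\ge\theta_0/2$. This completes the proof of Theorems~\ref{main} and~\ref{gen}.

\section{Concluding remarks}

For equal coupling strengths, one half of a linked pair evokes the other in equilibrium precisely when $T<2$ and $\lim p/N<1/2$. Replica-symmetry breaking, which is expected to be a small correction for the capacity of the unclamped network \cite{sat}, has a large effect here. At $T=0$ the replica-symmetric equations have no retrieval solution above $\alpha\approx0.27$, whereas the ground states recall the partner up to $\alpha=1/3$. The true boundary has no re-entrance. The crossed states of \cite{sat}, in which the cue is combined with a wrong partner, never appear in equilibrium under the cue.

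Inside the rectangle and for $T>0$, recall tolerates small imperfections. The coupling matrices have bounded norm with high probability. So corrupting $\varepsilon N$ bits of the cue, or changing the strengths by $\varepsilon$, changes $H$ by $O(\sqrt\varepsilon N)$ uniformly in $\sigma$. For small $\varepsilon$ this cannot overcome the exponential bound (\ref{chern}).

Theorem~\ref{gen} also covers $n\ge2$ types of neurons, with a two-neuron term for each type and a four-neuron term for each pair of types, all of unit strength. Clamping $n-1$ types to a stored memory gives $\tau=n$ and $b=n\lim p/N$. The remaining type is recalled if and only if $T<n$ and $\lim p/N<(n-1)^2/n$.

Recall here means a non-zero equilibrium overlap, which need not be close to one, and we have not estimated the time a dynamics needs to build it up. The sharp threshold for a half cue with $J_2\ne J_3$, or for a noisy cue, remains open.

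\end{document}
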